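# Speed Limits for Learning in Linear Denoising Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotropic input noise regularises a linear denoising autoencoder (DAE) without delaying it. From aligned weights of small scale $\sigma$, the top $k$ principal directions are learned in time about $\log(1/\sigma)/\lambda_k$, where $\lambda_k$ is the $k$-th eigenvalue of the data covariance. We determine how much faster other noise can be, for gradient flow on the expected loss with one hidden layer and untied weights.

Noise whose covariance commutes with that of the data cannot improve the rate $\lambda_k$. For correlated, time-varying noise, the optimal rate is exactly the **arithmetic mean** of $\lambda_1,\dots,\lambda_k$. It is approached from random weights by schedules that are fixed in advance and start at a variance of order $\sigma^{-2}$. For noise bounded independently of $\sigma$, we prove an explicit lower bound on the learning time for all initialisations, and attain it from aligned weights. It is at most twice the unrestricted optimum.

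Finally, noise can counteract weight decay. The penalty above which $k$ modes cannot survive is $\lambda_k$ for commuting noise, the **geometric mean** for the best constant noise, and the arithmetic mean for the best schedule.

## 1. Introduction

A denoising autoencoder learns features by undoing a corruption of its input (Vincent et al., 2008). Pretorius, Kroon and Kamper (2018) solved the learning dynamics of linear DAEs with isotropic noise and aligned initial weights. They found that noise and weight decay both shrink the learned map, but that only weight decay lengthens the plateau before a direction is learned.

We ask how far this advantage can be pushed. Can noise *shorten* the plateaus, and by how much?

There is a simple reason to expect that it cannot. Noise enters the gradient only through a term that is cubic in the weights, so it leaves the linearisation at the origin unchanged. For balanced weights, that term never increases a singular value of the learned map. However, it also turns the singular vectors. A weak mode can therefore be moved into a direction of high variance, grow there, and be moved back.

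We show that this effect changes the leading order of the learning time, and we find its exact extent. Let $\bar\lambda$ be the arithmetic mean of $\lambda_1,\dots,\lambda_k$. The table gives the optimal learning time divided by $\log(1/\sigma)$, as $\sigma\to0$. The target is the same in every row, and each lower bound holds for all initial weights of scale $\sigma$.

| Noise | Optimal time | Attained from |
|---|---|---|
| Commuting with the data covariance | $1/\lambda_k$ | aligned weights, if $\lambda_k>\lambda_{k+1}$ (Pretorius et al.) |
| Bounded independently of $\sigma$ | $\tau_k\le 1/\bar\lambda+1/\lambda_1$, see (7) | aligned weights |
| Unrestricted | $1/\bar\lambda$ | random weights with any density |

For a spectrum $\lambda_j=j^{-a}$ with $a>1$, the first entry is $k^a$, while the other two are linear in $k$.

We set up the model (§2), then state the speed limit and show how to attain it (§3). We go on to bounded noise (§4) and weight decay (§5), and give examples (§6). Complete proofs are in the supplementary material.

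## 2. Linear DAEs with Scheduled Noise

We work in an eigenbasis of the uncentred data covariance, so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$ with $\lambda_1\ge\dots\ge\lambda_D>0$. The network computes $W=BA^T$, with encoder $A^T$, decoder $B$, and $A,B\in\mathbb R^{D\times H}$.

At time $t$ the inputs are corrupted by independent, zero-mean noise of covariance $C(t)\succeq0$. A *schedule* is a piecewise continuous choice of $C(t)$. Put $S=\Sigma+C$. With weight decay $\gamma\ge0$, the expected reconstruction loss is, up to a constant,

$$\mathcal L=\tfrac12\operatorname{tr}(WSW^T)-\operatorname{tr}(W\Sigma)+\tfrac\gamma2\big(\|A\|_F^2+\|B\|_F^2\big).$$

Its gradient flow is

$$\dot A=\Sigma B-SAB^TB-\gamma A,\qquad \dot B=\Sigma A-BA^TSA-\gamma B.\tag{1}$$

We write $\|\cdot\|$ for the operator norm and $s_i(\cdot)$ for the $i$-th largest singular value. Throughout, we fix $k\le\min(D,H)$ with $\lambda_1>\lambda_k$, and set

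$$\Lambda_m=\lambda_1+\dots+\lambda_m,\qquad \bar\lambda=\Lambda_k/k,\qquad \hat\lambda=(\lambda_1\cdots\lambda_k)^{1/k}.$$

Thus $\lambda_k<\hat\lambda<\bar\lambda$.

The target is the map that an ordinary DAE, with isotropic noise $\varepsilon\ge0$, holds after learning $k$ directions:

$$W^\star=\operatorname{diag}(w_1,\dots,w_k,0,\dots,0),\qquad w_j=\frac{\lambda_j}{\lambda_j+\varepsilon}.$$

Fix a tolerance $0<\theta<w_k$. For $\gamma=0$, the *learning time* is

$$T=\inf\{t:\|W(t)-W^\star\|\le\theta\}.$$

Initial weights have *scale* $\sigma$ if $\|A(0)\|,\|B(0)\|\le\sigma$. They are *aligned* if $A_{ij}(0)=B_{ij}(0)=\sigma\delta_{ij}$. We put $\ell=\log(1/\sigma)$ and let $\sigma\to0$ with everything else fixed.

For aligned weights and $C=\varepsilon I$, each diagonal entry of $W$ solves $\dot w=2w(\lambda_j-(\lambda_j+\varepsilon)w)$. If $\lambda_k>\lambda_{k+1}$ or $k=D$, this gives the baseline of Pretorius et al.:

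$$T=\ell/\lambda_k+O(1).\tag{2}$$

## 3. A Speed Limit for Linear DAEs

It helps to picture the input directions as machines with speeds $\lambda_1,\lambda_2,\dots$, and the singular modes of $W$ as jobs. Each job needs $\ell$ units of work, and orthogonality prevents two jobs from occupying one machine. Isotropic noise leaves every job where it starts, so the slowest machine determines (2). Perfect sharing of the $k$ fastest machines would take time $k\ell/\Lambda_k$. We show that noise cannot beat perfect sharing, and that it can come arbitrarily close.

### 3.1 Lower bounds

**Theorem 1.** *Let $\gamma=0$ and let the initial weights have scale $\sigma$.*

*(a) If $C(t)$ commutes with $\Sigma$ for all $t$, then $T\ge\ell/\lambda_k-O(1)$.*

*(b) Every schedule satisfies*

$$s_k(W(t))\le2\sigma^2e^{2\bar\lambda t}\quad\text{for all }t\ge0,\tag{3}$$

*and hence $T\ge\ell/\bar\lambda-O(1)$.*

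The constants do not depend on the schedule. The noise may be arbitrarily large and may be chosen with full knowledge of the weights. The proof is in supplement B.

### 3.2 Steering the modes

Let $\Sigma_k$ and $Z$ be the leading $k\times k$ blocks of $\Sigma$ and $W$. Suppose for now that $S$ is block diagonal, that $A$ and $B$ vanish below row $k$, and that the weights are *balanced*, meaning $A^TA=B^TB$. Writing $S$ also for its leading block, (1) with $\gamma=0$ becomes

$$\dot Z=f(Z,S):=(ZZ^T)^{1/2}G+G(Z^TZ)^{1/2},\qquad G=\Sigma_k-ZS.\tag{4}$$

Let $Z=U\operatorname{diag}(s)V^T$ with $s_1>\dots>s_k>0$, and put

$$M=U^T\Sigma_kV,\qquad x_{ij}=s_i\,v_i^TSv_j\quad(i\le j).$$

Then (4) is equivalent to

$$\dot s_i=2s_i(M_{ii}-x_{ii})\tag{5}$$

together with the following equations for $i<j$, where $q=s_j/s_i$:

$$u_j^T\dot u_i=\frac{M_{ji}+qM_{ij}-2qx_{ij}}{1-q},\qquad v_j^T\dot v_i=\frac{M_{ij}+qM_{ji}-(1+q^2)x_{ij}}{1-q}.\tag{6}$$

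The diagonal terms $x_{ii}$ slow growth, and the off-diagonal terms $x_{ij}$ steer. For a pair of modes, positivity of $S$ requires only $x_{ij}^2\le x_{ii}x_{jj}/q$. Steering is therefore almost free when the singular values are well separated.

### 3.3 Attaining the limit

**Theorem 2.** *Let $\gamma=0$ and $(A(0),B(0))=\sigma(A_0,B_0)$, where $(A_0,B_0)$ is random with a joint density. For every $0<\rho<\bar\lambda$ and $\nu>0$, there are deterministic schedules $C_\sigma$, with $\sup_t\|C_\sigma(t)\|=O(\sigma^{-2})$, such that*

$$T\le\ell/\rho+O(1)$$

*with probability at least $1-\nu$. Consequently, there are deterministic schedules for which $T/\ell\to1/\bar\lambda$ in probability.*

The schedule has three phases.

1. Noise of a fixed shape draws almost every initialisation towards a state with $k$ well-separated modes (supplement D).
2. The noise decays geometrically while its shape changes periodically. The singular vectors follow the axes of the noise (supplement C), and every mode spends equal time in each of the top $k$ directions (supplement E).
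3. In bounded time, the noise is brought to $\varepsilon I$ and the network to within $\theta$ of $W^\star$ (supplement E).

## 4. The Effects of Bounded Noise

The noise in Theorem 2 is large because it must act on small weights. Bounded noise has almost no effect until the first mode is learned, at time about $\ell/\lambda_1$. From then on, that one mode is enough to rearrange all the others. Define

$$\tau_k=\frac1{\lambda_1}+\max_{1\le m<k}\ \frac1{\Lambda_m}\sum_{i=k-m+1}^{k}\Big(1-\frac{\lambda_i}{\lambda_1}\Big).\tag{7}$$

Since $\Lambda_m\ge m\bar\lambda>m\lambda_k$, we have

$$\tau_k\le\frac1{\lambda_1}+\frac{1-\lambda_k/\lambda_1}{\bar\lambda}<\min\Big(\frac1{\lambda_k},\frac2{\bar\lambda}\Big).\tag{8}$$

**Theorem 3.** *Let $\gamma=0$.*

*(a) Fix $K<\infty$. For all initial weights of scale $\sigma$ and all schedules with $\|C(t)\|\le K$, we have $T\ge\tau_k\ell-O(1)$.*

*(b) For aligned weights, there are schedules with $T\le\tau_k\ell+O(1)$ that vanish outside finitely many bursts. The number, duration and variance of the bursts are bounded independently of $\sigma$.*

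A bounded total amount of noise thus saves an unbounded amount of time over (2). Each burst, apart from a final isotropic one, exchanges the learned mode with another mode. The proof is in supplement F.

## 5. Noise Against Weight Decay

Without noise, weight decay removes every direction with $\lambda_j\le\gamma$ and keeps the others (Pretorius et al., 2018; Kunin et al., 2019). Noise adds a second non-negative penalty, so one might expect it only to remove more. In fact it can restore modes.

**Theorem 4.** *Let $\gamma>\lambda_k$ be constant. The initial weights need not be small.*

*(a) **Commuting noise.** If $C(t)$ commutes with $\Sigma$ for all $t$, then $s_k(W(t))\to0$.*

*(b) **Constant noise.** If $\gamma<\hat\lambda$, there is a constant $C$ for which $W(t)$ converges to a matrix of rank $k$ from almost every initialisation. If $\gamma\ge\hat\lambda$, then $s_k(W(t))\to0$ for every constant $C$ and every initialisation.*

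*(c) **Scheduled noise.** Let $\gamma<\bar\lambda$ and $\nu>0$, and let the initial weights have a joint density. There is a bounded, eventually periodic, deterministic schedule for which $\liminf_t s_k(W(t))>0$ with probability at least $1-\nu$. If $\gamma>\bar\lambda$, then $s_k(W(t))\to0$ for every schedule and every initialisation.*

For $\hat\lambda\le\gamma<\bar\lambda$, periodic noise therefore sustains $k$ modes even though freezing it at any instant would cause a collapse. The theorem concerns the rank of the representation, and makes no claim about reconstruction quality. The proof is in supplement G.

## 6. Examples

**Two directions.** Let $\Sigma=\operatorname{diag}(1,1/\kappa)$ with $\kappa>1$, and let $k=2$. The optimal value of $T/\ell$ is $\kappa$ for commuting noise, $2-1/\kappa$ for bounded noise, and $2/(1+1/\kappa)$ for unrestricted noise. The last two stay below $2$ however badly the data are conditioned.

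**A power law.** For $\lambda_j=j^{-2}$ and $k=100$, we have $1/\lambda_k=10^4$, whereas $1/\bar\lambda\approx61.2$ and $\tau_k<62.2$.

**A restored mode.** Take $\Sigma=\operatorname{diag}(10,1)$, $H=2$ and $\gamma=2$. Without noise the optimum has rank one. Now let

$$C=\begin{pmatrix}3590&800\\800&179\end{pmatrix},\qquad O=\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix},\qquad W=\frac{O}{100}\begin{pmatrix}1&-4\\-4&17\end{pmatrix}.$$

Then $C\succ0$, $O$ is the orthogonal polar factor of $W$, and $\Sigma-W(\Sigma+C)=\gamma O$. This is the optimality condition in supplement D, so the optimal map is $W$, which has rank two.

## 7. Related Work

The law that a mode's learning time is inversely proportional to its strength goes back to Saxe et al. (2014). It was developed for nearly commuting covariances by Gidel et al. (2019), for isotropic denoisers by Pretorius et al. (2018) and Wang and Pehlevan (2025), and for whitened inputs and random weights by Martin et al. (2026). For fixed, non-commuting covariances, Kunin et al. (2025) conjectured learning times governed by the singular values of successive residuals. Their formula already suggests that non-commutation changes plateau lengths. We optimise over all schedules and do not use that conjecture.

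Noise schedules for DAEs were proposed by Geras and Sutton (2015). Mignacco and Mori (2025) compute optimal scalar schedules by numerical optimal control in a high-dimensional model. In our model, Theorem 1(a) shows that no scalar schedule of isotropic noise improves (2) to leading order.

The closest conceptual precedent is the use of rotation to equalise the exponents of a linear system at their arithmetic mean. This appears in vibrational control (Meerkov, 1980), stabilisation by noise (Arnold et al., 1983) and non-reversible sampling (Hwang et al., 1993; Lelièvre et al., 2013). Those works modify the linear part of the dynamics. Here the linear part is fixed, and the only control is a positive semidefinite matrix in a cubic damping term.

Several tools are borrowed. Equation (4) is the end-to-end equation of Arora et al. (2018), and (5)–(6) specialise the singular value dynamics of Arora et al. (2019b). The last phase of Theorem 2 uses the margin argument of Arora et al. (2019a). Supplement D uses the geometric mean decomposition (Jiang et al., 2005) and a standard argument about rank-deficient factorisations (Bach et al., 2008). The maximum in (7) is the classical makespan for preemptive scheduling on machines of different speeds (Horvath et al., 1977; Gonzalez and Sahni, 1978).

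## 8. Conclusion and Future Work

The absence of delay found by Pretorius et al. is optimal among commuting noises. Correlated noise can do much better: it can raise the rate at which $k$ directions are learned from the smallest of their variances to the mean, and no further.

Our results concern gradient flow on the expected loss. They do not cover sampled noise or finite step sizes. The schedules use knowledge of $\Sigma$, and their constants may be very large. The bursts in Theorem 3(b) are tuned to aligned weights, and we have not shown that $\tau_k$ can be attained from random weights. The best learning time under constant noise also remains to be determined.

# Supplementary material

## A. Basic identities

In the proofs we allow (1) to have any piecewise continuous $S(t)\succeq0$ and $\gamma(t)\ge0$. The condition $S\succeq\Sigma$ is checked whenever we construct a schedule. Piecewise continuous functions are taken to be right-continuous.

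**(A1) Rescaling.** Suppose $(A,B)$ solves (1) with parameters $(S,\gamma)$, and $c(t)>0$. By substitution, $(cA,cB)$ solves (1) with parameters $(S/c^2,\ \gamma-\dot c/c)$.

**(A2) Imbalance.** The matrix $\Delta=B^TB-A^TA$ satisfies $\dot\Delta=-2\gamma\Delta$.

**(A3) Blocks.** Suppose $S(t)$ has no entries linking a set $J$ of coordinates to its complement. Let $A_J,B_J$ consist of the rows in $J$, and put $m_J=\|A_J\|_F^2+\|B_J\|_F^2$. Then

$$\tfrac12\dot m_J=2\operatorname{tr}(A_J^T\Sigma_{JJ}B_J)-\operatorname{tr}(A_J^TS_{JJ}A_J\,B^TB)-\operatorname{tr}(B_J^TB_J\,A^TSA)-\gamma m_J.$$

The second and third traces are of products of two positive semidefinite matrices. Hence

$$\dot m_J\le2\big(\max_{j\in J}\lambda_j-\gamma\big)m_J.$$

Taking $J$ to be all coordinates shows that solutions exist for all $t\ge0$.

**(A4) Factors from the product.** We have

$$WW^T=(BB^T)^2-B\Delta B^T,\qquad W^TW=(AA^T)^2+A\Delta A^T.$$

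In particular $\|A\|^4\le\|W\|^2+\|\Delta\|\|A\|^2$, and likewise for $B$.

## B. Lower bounds

**Proof of Theorem 1(a).** A matrix commuting with $\Sigma$ preserves its eigenspaces, so (A3) applies to $J=\{j:\lambda_j\le\lambda_k\}$. Thus $|W_{kk}|\le m_J/2\le D\sigma^2e^{2\lambda_kt}$. At time $T$ we need $W_{kk}\ge w_k-\theta$. ∎

**Lemma 1.** *Let $\gamma=0$ and $S(t)\succeq0$, and let the initial weights have scale $\sigma$. Let $p_1\ge\dots\ge p_H$ be the eigenvalues of $B^TB+\sigma^2I$. For every set $\mathcal I$ of $m\le D$ indices and almost every $t$,*

$$\frac d{dt}\sum_{i\in\mathcal I}\log p_i\le2\Lambda_m.$$

*Moreover, $\prod_{i\le m}s_i(W)\le(2\sigma^2)^me^{2\Lambda_mt}$ for $m\le\min(D,H)$.*

*Proof.* By (A2), $A^TA\preceq B^TB+\sigma^2I$. By (1),

$$\tfrac d{dt}B^TB=A^T\Sigma B+B^T\Sigma A-(A^TSA)B^TB-B^TB(A^TSA).$$

The $p_i$ are locally Lipschitz. At almost every time, choose an orthonormal eigenbasis $h_i$ of $B^TB$ that diagonalises this derivative within each eigenspace, in decreasing order. First-order perturbation theory gives

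$$\dot p_i=2(Ah_i)^T\Sigma Bh_i-2(p_i-\sigma^2)\,h_i^TA^TSAh_i\le2(Ah_i)^T\Sigma Bh_i.$$

Let $\tilde A$ and $\tilde B$ have columns $Ah_i/\sqrt{p_i}$ and $Bh_i/\sqrt{p_i}$, for $i\in\mathcal I$. Both have norm at most one. So $\tilde B\tilde A^T$ is a contraction of rank at most $m$, and von Neumann's trace inequality gives

$$\sum_{i\in\mathcal I}\dot p_i/p_i\le2\operatorname{tr}(\Sigma\tilde B\tilde A^T)\le2\Lambda_m.$$

Finally, $\prod_{i\le m}s_i(W)\le\prod_{i\le m}s_i(A)s_i(B)\le\prod_{i\le m}p_i$, and $p_i(0)\le2\sigma^2$. ∎

**Proof of Theorem 1(b).** Taking $m=k$ gives (3). At time $T$ we need $s_k(W)\ge w_k-\theta$. ∎

## C. Tracking a moving noise frame

**Derivation of (4)–(6).** For weights supported on the leading rows, $\dot Z=GAA^T+BB^TG$. With $\Delta=0$, (A4) turns this into (4).

Put $\tilde G=U^TGV$. Then (4) reads $(U^T\dot ZV)_{ij}=(s_i+s_j)\tilde G_{ij}$, and the diagonal entries give (5). For $i<j$, the off-diagonal entries give

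$$s_i\,u_j^T\dot u_i-s_j\,v_j^T\dot v_i=(s_i+s_j)\tilde G_{ji},\qquad -s_j\,u_j^T\dot u_i+s_i\,v_j^T\dot v_i=(s_i+s_j)\tilde G_{ij}.$$

Here $\tilde G_{ij}=M_{ij}-x_{ij}$ and $\tilde G_{ji}=M_{ji}-qx_{ij}$. Solving the two equations gives (6).

**The trapping region.** For an orthogonal $k\times k$ matrix $F$ with columns $f_i$, take the QR decomposition

$$\Sigma_kF=QR,$$

where $R$ has positive diagonal. Both factors are smooth in $F$, and $\lambda_k\le R_{ii}\le\lambda_1$.

Call a positive vector $n$ *$\eta$-separated* if $n_{i+1}\le\eta n_i$ for all $i<k$. Put $N=\operatorname{diag}(n)$ and

$$S(F,n)=FN^{-1}F^T.$$

For $Z=U\operatorname{diag}(s)V^T$ with $U,V$ orthogonal, define

$$E=Q^TU,\qquad\Theta=V^TF,\qquad r_i=s_i/n_i,\qquad y_{ij}=(n_i/n_j)\Theta_{ij}.$$

Let $L=1+2\lambda_1/\lambda_k$. Given $\delta,\zeta>0$, let $\mathcal T(F,n)$ be the compact set of matrices having such a decomposition in which $E$ and $\Theta$ have non-negative diagonals and

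$$\delta/2\le r_i\le2\lambda_1\quad(\text{all }i),\qquad |y_{ij}|\le6\lambda_1/\delta,\qquad|E_{ji}|\le\zeta L^i\quad(i<j).\tag{9}$$

**Lemma 2.** *For each $\delta\in(0,\lambda_k]$ there is $\zeta>0$ such that the following holds for all sufficiently small $\omega,\eta>0$. Let $F(t)$ and $n(t)$ be continuous and piecewise $C^1$, with $\|\dot F\|\le\omega$, with $n$ $\eta$-separated, and with*

$$0\le g_i:=\gamma+\frac{\dot n_i}{2n_i}\le R_{ii}-\delta.$$

*Suppose that $\dot Z=f(Z,S(F,n))-2\gamma Z+e(t)$, where $e$ is piecewise continuous and $\|e\|\le\eta n_k$ whenever $Z\in\mathcal T(F,n)$. If $Z$ starts in $\mathcal T(F,n)$, it stays in $\mathcal T(F(t),n(t))$.*

*Proof.* Implied constants in this proof depend only on $\Sigma_k$ and $\delta$. All estimates are at points of $\mathcal T$.

An orthogonal matrix with non-negative diagonal and one strict triangle of size $O(\eta)$ equals $I+O(\eta)$. This follows by treating the first row and column and then inducting. Hence $\Theta=I+O(\eta)$ and, similarly, $E=I+O(\zeta)$. In particular, the sign conditions on the diagonals are never active.

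Also $s_j/s_i=O(\eta)$ for $i<j$, so the singular value decomposition is locally smooth. The error $e$ changes $\dot s_i/s_i$ and the expressions in (6) by $O(\|e\|/s_i)=O(\eta)$. The term $-2\gamma Z$ affects only $\dot s_i$.

The matrix $N\Theta N^{-1}$ is bounded, since its entries above the diagonal are the $y_{ij}$ and the others have modulus at most one. Therefore

$$NV^TS(F,n)V=(N\Theta N^{-1})\Theta^T=N\Theta N^{-1}+O(\eta).$$

It follows that $x_{ii}=r_i+O(\eta)$ and $x_{ij}=r_iy_{ij}+O(\eta)$ for $i<j$. By (6), $\dot U$ and $\dot V$ are bounded. Finally, $M=E^TR\Theta^T=E^TR+O(\eta)$.

It now suffices to show that the flow points strictly inwards on each face of (9).

*Amplitudes.* By (5),

$$\dot r_i=2r_i\big(R_{ii}-g_i-r_i+O(\zeta+\eta)\big).$$

Since $\delta\le R_{ii}-g_i\le\lambda_1$, this is positive at $r_i=\delta/2$ and negative at $r_i=2\lambda_1$, provided $\zeta$ and $\eta$ are small.

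*Right singular vectors.* We have $\dot y_{ij}=(n_i/n_j)\dot\Theta_{ij}+2(g_i-g_j)y_{ij}$. Since $f_j=v_j+O(\eta)$, (6) gives

$$(n_j/n_i)\,\dot y_{ij}=M_{ij}+v_i^T\dot f_j-r_iy_{ij}+O(\eta).$$

On the face $|y_{ij}|=6\lambda_1/\delta$ we have $r_i|y_{ij}|\ge3\lambda_1$. The first two terms total at most $\lambda_1+\omega$ in modulus. So $|y_{ij}|$ strictly decreases there.

*Left singular vectors.* Orthogonality gives $E=I+X+O(\zeta^2)$, where $X$ is skew-symmetric and agrees with $E$ below the diagonal. For $j>i$,

$$u_j^T\dot u_i=M_{ji}+O(\eta)=-\sum_{m\le i}E_{jm}R_{mi}+O(\zeta^2+\eta).$$

Since $\dot E=E\,U^T\dot U+O(\omega)$, we obtain

$$\dot E_{ji}=-R_{ii}E_{ji}-\sum_{m<i}E_{jm}R_{mi}+O(\zeta^2+\eta+\omega).$$

On the face $|E_{ji}|=\zeta L^i$, the first term has modulus at least $\lambda_k\zeta L^i$. The sum has modulus at most $\lambda_1\zeta L^i/(L-1)=\lambda_k\zeta L^i/2$. Choose $\zeta$ small, and then $\eta$ and $\omega$ small compared with $\zeta$. Then $|E_{ji}|$ strictly decreases on this face. ∎

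## D. Capturing almost every initialisation

There is $F_0\in SO(k)$ with $R_{ii}(F_0)=\hat\lambda$ for every $i$. This is the geometric mean decomposition, whose construction we recall.

By continuity, some unit vector $f_1$ in the plane of the first and last coordinates has $\|\Sigma_kf_1\|=\hat\lambda$. Rotations of this plane on the left and right make its block triangular, with diagonal $(\hat\lambda,\lambda_1\lambda_k/\hat\lambda)$. Repeat on the remaining diagonal block of size $k-1$, whose geometric mean is again $\hat\lambda$. A final change of sign in one column makes the determinant positive.

**Lemma 3.** *Let $\lambda_k<\gamma_0<\hat\lambda$, and let $\delta,\zeta$ be as in Lemma 2. For sufficiently small $\eta$ and every $\eta$-separated $n$, there are $S^\circ\succ0$ and $Z^\circ$ in the interior of $\mathcal T(F_0,n)$ with the following property. Under (1) with $S=S^\circ\oplus I$ and $\gamma=\gamma_0$, we have $W(t)\to Z^\circ\oplus0$ from almost every initialisation.*

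*Proof.* **Construction.** Take $V=F_0$, $s_i=\lambda_1n_i$ and $U=QE$, so that $M=E^TR$. We choose $E\in SO(k)$ to solve

$$M_{ji}=(s_j/s_i)M_{ij}\qquad(i<j).\tag{10}$$

If the ratios $s_j/s_i$ are replaced by zero, $E=I$ is a solution. Use the entries below the diagonal as local coordinates on $SO(k)$. The derivative of the equations at this solution is

$$X\mapsto\Big(-\sum_{m\le i}X_{jm}R_{mi}\Big)_{j>i},$$

which is triangular and invertible. The implicit function theorem gives a solution $E=I+O(\eta)$ of (10).

Put $Z^\circ=U\operatorname{diag}(s)V^T$. It satisfies (9) strictly when $\eta$ is small. Define

$$\tilde S=\operatorname{diag}(s)^{-1}(M-\gamma_0I),\qquad S^\circ=V\tilde SV^T.$$

By (10), $\tilde S$ is symmetric. It is positive definite because

$$\operatorname{diag}(s)^{1/2}\,\tilde S\,\operatorname{diag}(s)^{1/2}=(\hat\lambda-\gamma_0)I+O(\sqrt\eta).$$

By construction, $\Sigma_k-Z^\circ S^\circ=\gamma_0UV^T$. The matrix $UV^T$ is a subgradient of the nuclear norm at $Z^\circ$. Hence $Z^\circ$ is the unique minimiser of the strictly convex function

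$$\tfrac12\operatorname{tr}(ZS^\circ Z^T)-\operatorname{tr}(Z\Sigma_k)+\gamma_0\|Z\|_*.\tag{11}$$

**Critical points.** By (A2) and (A3), every critical point of $\mathcal L$ is balanced and vanishes below row $k$. Its leading rows can therefore be written as $V\operatorname{diag}(s)^{1/2}O^T$ and $U\operatorname{diag}(s)^{1/2}O^T$. Here $Z=U\operatorname{diag}(s)V^T$ is a compact singular value decomposition, and $O$ has orthonormal columns. With $G=\Sigma_k-ZS^\circ$, stationarity says that

$$GV=\gamma_0U,\qquad G^TU=\gamma_0V.\tag{12}$$

If $\|G\|\le\gamma_0$, then $G/\gamma_0$ is a subgradient of the nuclear norm at $Z$. So $Z$ minimises (11), and $Z=Z^\circ$.

Otherwise (12) forces $\operatorname{rank}Z<k\le H$, and there is a unit vector $h$ with $Ah=Bh=0$. Let $(u,v)$ be a top singular pair of $G$, padded with zeros. The perturbation $(A+tvh^T,\ B+tuh^T)$ changes $\mathcal L$ by $t^2(\gamma_0-\|G\|)+O(t^4)$. So the Hessian has a negative eigenvalue.

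**Convergence.** We use two standard results.

- A bounded trajectory of the gradient flow of a real-analytic function converges to a critical point (Łojasiewicz, 1984).
- For a $C^1$ map with everywhere invertible Jacobian, the set of points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one has measure zero (Lee et al., 2019).

The loss is a coercive polynomial, so the first result applies to every trajectory. The second, applied to the time-one map of the flow, shows that almost every limit has $Z=Z^\circ$. ∎

## E. Attaining the speed limit

### The reference run

Fix $\rho\in(\lambda_k,\bar\lambda)$ and $\gamma_0\in(\lambda_k,\min(\rho,\hat\lambda))$. Choose $\chi>0$ with $(1-\chi)\bar\lambda>\rho$.

Take the $k$ cyclic permutation matrices, changing the sign of a column where necessary to place them in $SO(k)$. At these matrices, each $R_{ii}$ runs through $\lambda_1,\dots,\lambda_k$. Since $SO(k)$ is connected, there is a piecewise smooth loop $\Phi$ of period one that starts at $F_0$ and rests at each of them for time $(1-\chi)/k$. Thus

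$$m_i:=\int_0^1R_{ii}(\Phi(t))\,dt\ge(1-\chi)\bar\lambda>\rho.$$

Set $\delta=\lambda_k\min_i(1-\rho/m_i)$, and take $\zeta,\omega,\eta$ for which Lemmas 2 and 3 hold. Put $F(t)=\Phi(t/P)$, with $P$ so large that $\|\dot F\|\le\omega$. Define

$$g_i(t)=\frac\rho{m_i}R_{ii}(F(t)),\qquad n_i(t)=\eta_1^{\,i}\exp\Big(2\int_0^t(g_i-\rho)\Big).$$

Then $0\le g_i\le R_{ii}-\delta$. Each $g_i$ has mean $\rho$, so $n$ has period $P$. For small enough $\eta_1>0$, it is $\eta$-separated at all times. Let $S^\circ$ be given by Lemma 3 for $n(0)$.

The *reference run with switching time $t_0$* is (1) with

$$(S,\gamma)=\begin{cases}\big(S^\circ\oplus I,\ \gamma_0\big),&t<t_0,\\ \big(S(F(t-t_0),n(t-t_0))\oplus I,\ \rho\big),&t\ge t_0.\end{cases}$$

These matrices $S$ form a compact set of positive definite matrices, which does not depend on $t_0$. Fix $c_0>0$ such that all of them satisfy $S/c_0^2\succeq\Sigma$.

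**Lemma 4.** *For almost every initialisation there is a finite threshold such that, whenever $t_0$ exceeds it, the reference run satisfies $Z(t_0+t)\in\mathcal T(F(t),n(t))$ for all $t\ge0$.*

*Proof.* Let $A_+,B_+$ be the first $k$ rows of $A,B$, and let $A_-,B_-$ be the rest. Define the *defect*

$$d=\|\Delta\|+\|A_-\|_F^2+\|B_-\|_F^2.$$

By (A2) and (A3), for every choice of $t_0$,

$$d(t)\le d(0)e^{-2(\gamma_0-\lambda_k)t}.\tag{13}$$

Write $S_+$ for the leading block of $S$, and $G=\Sigma_k-ZS_+$. Equation (1) gives

$$\dot Z=B_+B_+^TG+GA_+A_+^T-2\gamma Z-B_+A_-^TA_-A_+^T-B_+B_-^TB_-A_+^TS_+.$$

The imbalance of the pair $(A_+,B_+)$ has norm at most $d$. Apply (A4) to this pair. If $Z$ lies in any of the trapping regions and $d\le1$, then $A_+$ and $B_+$ are uniformly bounded. By continuity of the matrix square root, $B_+B_+^T-(ZZ^T)^{1/2}$ and $A_+A_+^T-(Z^TZ)^{1/2}$ tend to zero uniformly as $d\to0$.

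Hence there is $d_0>0$ such that the error in Lemma 2 satisfies $\|e\|\le\eta\min_tn_k(t)$ whenever $d\le d_0$ and $Z$ is in the current region.

For almost every initialisation and all large $t_0$, Lemma 3 gives $Z(t_0)\in\mathcal T(F_0,n(0))$. By (13), $d\le d_0$ from $t_0$ onwards. Lemma 2 now applies. ∎

### The final phase

Put $\mathcal K=\mathcal T(F_0,c_0^2n(0))=c_0^2\,\mathcal T(F_0,n(0))$.

**Lemma 5.** *Let $\gamma=0$. There is a single schedule of finite duration that takes every state with $d=0$ and $Z\in\mathcal K$ to a state with $\|W-W^\star\|\le\theta/2$.*

*Proof.* We use block diagonal noise, equal to $\varepsilon I$ on the last $D-k$ coordinates. Then $d$ stays zero and $Z$ follows (4).

For a constant leading block $S\succeq\Sigma_k$, put $Z_S=\Sigma_kS^{-1}$ and $\mathcal E_S=\|(Z-Z_S)S^{1/2}\|_F$. By (4),

$$\tfrac d{dt}\tfrac12\mathcal E_S^2=-\langle G,f(Z,S)\rangle\le-2s_k(Z)\|G\|_F^2\le-2\lambda_ks_k(Z)\,\mathcal E_S^2.\tag{14}$$

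First hold the block at $S_0=S(F_0,c_0^2n(0))\succeq\Sigma_k$. Lemma 2, with constant $F$ and $n$ and with $g_i=0$, shows that $Z$ stays in $\mathcal K$. There $s_k(Z)$ is bounded below. By (14), $Z\to Z_{S_0}$ uniformly over $\mathcal K$.

Next consider the segment from $S_0$ to $\Sigma_k+\varepsilon I$, every point of which dominates $\Sigma_k$. Let $\mu>0$ be the minimum of $s_k(Z_SS^{1/2})$ on this segment. If $\mathcal E_S\le\mu/2$, this inequality persists by (14). Then $s_k(ZS^{1/2})\ge\mu/2$, so $Z\to Z_S$ at a uniform exponential rate.

Choose points $S_0,\dots,S_m=\Sigma_k+\varepsilon I$ on the segment, so close together that

$$\|(Z_{S_j}-Z_{S_{j+1}})S_{j+1}^{1/2}\|_F\le\mu/4.$$

Hold each $S_j$ for a fixed time long enough to ensure $\mathcal E_{S_{j+1}}\le\mu/2$. Then hold $S_m$ for long enough. Since $Z_{S_m}\oplus0=W^\star$, the claim follows. ∎

### Proof of Theorem 2

We may assume that $\rho>\lambda_k$. Start the reference run at $(A_0,B_0)$. Choose $\bar t$ so that, with probability at least $1-\nu$, the threshold in Lemma 4 and the norms of $A_0$ and $B_0$ are all less than $\bar t$. We work on this event.

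Multiply the reference run by

$$c(t)=\sigma\exp\int_0^t\gamma,$$

where $\gamma$ is its weight decay. By (A1), the result solves (1) with **no** weight decay, starts at $\sigma(A_0,B_0)$, and uses the matrices $S/c^2$. As long as $c\le c_0$, the noise $C=S/c^2-\Sigma$ is positive semidefinite, and it has norm $O(\sigma^{-2})$.

For small $\sigma$, choose $t_0\in[\bar t,\ \bar t+\rho P/\gamma_0]$ and an integer $j\ge0$ such that

$$\sigma e^{\gamma_0t_0+\rho jP}=c_0.$$

These choices do not depend on the draw of $(A_0,B_0)$. At time $t_*=t_0+jP=\ell/\rho+O(1)$, the rescaled state has $Z\in\mathcal K$ by Lemma 4. By (13), its defect tends to zero as $\sigma\to0$, uniformly on our event.

By (A4) these states are bounded, so they approach the compact set $\{d=0,\ Z\in\mathcal K\}$. Now run the schedule of Lemma 5. Continuous dependence on initial conditions over its fixed duration gives $\|W-W^\star\|\le\theta$ for all small $\sigma$. Hence $T\le\ell/\rho+O(1)$.

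For the last assertion, let $\rho\uparrow\bar\lambda$ and $\nu\downarrow0$ sufficiently slowly as $\sigma\to0$. The matching lower bound is Theorem 1(b), applied at scale $\sigma\max(\|A_0\|,\|B_0\|)$. ∎

## F. Bounded noise

### Proof of Theorem 3(a)

Stack $A$ on top of $B$ to form $Y$. Then $\dot Y=(\mathcal J-\mathcal P(t))Y$, where

$$\mathcal J=\begin{pmatrix}0&\Sigma\\\Sigma&0\end{pmatrix},\qquad\mathcal P=\begin{pmatrix}0&SW^T\\WS&0\end{pmatrix}.$$

Lemma 1 gives $\|W\|\le2\sigma^2e^{2\lambda_1t}$, and we have $\|\mathcal P\|\le(K+\lambda_1)\|W\|$. So there is a time $t_1=\ell/\lambda_1-O(1)$ such that $T\ge t_1$ and $k\int_0^{t_1}\|\mathcal P\|\le\log(3/2)$.

Let $\Psi$ be the fundamental matrix of this linear equation at time $t_1$, and let $j\le k$. On the $j$-th exterior power, $e^{t\mathcal J}$ has norm $e^{\Lambda_jt}$, and the generator induced by $\mathcal P$ has norm at most $j\|\mathcal P\|$. Iterating Duhamel's formula gives

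$$\big\|\wedge^j\Psi-\wedge^je^{t_1\mathcal J}\big\|\le e^{\Lambda_jt_1}\Big(e^{j\int_0^{t_1}\|\mathcal P\|}-1\Big)\le\tfrac12e^{\Lambda_jt_1}.$$

Thus $s_1(\Psi)\cdots s_j(\Psi)$ lies between $\tfrac12e^{\Lambda_jt_1}$ and $\tfrac32e^{\Lambda_jt_1}$. Taking ratios gives $s_j(\Psi)\le3e^{\lambda_jt_1}$. Since $\|Y(0)\|\le\sqrt2\sigma$, the eigenvalues in Lemma 1 satisfy $p_j(t_1)\le19\sigma^2e^{2\lambda_jt_1}$. That is,

$$\log p_j(t_1)\le-2\ell(1-\lambda_j/\lambda_1)+O(1).$$

Suppose $T<\infty$. Then $\|W(T)\|\le2$, so $\|A(T)\|\le2$ by (A4). Hence $s_k(B(T))\ge(w_k-\theta)/2$, and $\log p_j(T)\ge-O(1)$ for $j\le k$.

Apply Lemma 1 on $[t_1,T]$ with $\mathcal I=\{k-m+1,\dots,k\}$:

$$\Lambda_m(T-t_1)\ge\ell\sum_{i=k-m+1}^k(1-\lambda_i/\lambda_1)-O(1).$$

Maximising over $m$ proves the claim. ∎

### Exchanging two modes

**Lemma 6.** *Consider (4) in dimension two, with data covariance $\Sigma'=\operatorname{diag}(a,b)$ and $a,b\in(0,\lambda_1]$. Let $c\le s_1\le1$ and $0<s_2\le1$, where $c>0$. Some $S(t)\succeq\Sigma'$ takes $\operatorname{diag}(s_1,s_2)$ exactly to $\operatorname{diag}(s_2',s_1')$, where $c's_i\le s_i'\le1$. The duration, the bound on $\|S\|$ and the constant $c'>0$ depend only on $a,b,\lambda_1,c$.*

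*Proof.* First use $S=\operatorname{diag}(a,K')$ for unit time. For large $K'$, this brings $q=s_2/s_1$ below any prescribed $q_0>0$. It keeps $s_1$ in $[c,1]$ without decreasing it, and multiplies $s_2$ by at least $e^{-2K'}$.

Next let $U$ and $V$ be the rotations through angles $\alpha$ and $\beta$, both initially zero. Prescribe a piecewise linear path $\beta(t)$ with $|\dot\beta|\le\lambda_1$, and use

$$S=\frac1{s_1}V\begin{pmatrix}3\lambda_1&x\\x&3\lambda_1\end{pmatrix}V^T,\qquad x=\frac{M_{12}+qM_{21}-(1-q)\dot\beta}{1+q^2}.$$

This choice satisfies the second equation of (6). For $0\le q<1$ we have $|x|\le2\lambda_1$, so $S\succeq(\lambda_1/s_1)I$. The remaining equations are

$$\dot\alpha=\frac{M_{21}+qM_{12}-2qx}{1-q},\qquad\dot q=2q\big(M_{22}-M_{11}+3\lambda_1(1-q)\big),$$

and $\dot s_1=2s_1(M_{11}-3\lambda_1)$. Thus $s_1$ decreases, which ensures $S\succeq\Sigma'$. The logarithmic derivatives of $s_1$, $s_2$ and $q$ are at most $10\lambda_1$ in modulus.

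The system for $(\alpha,q)$ is closed and extends smoothly to $q=0$, where

$$\dot\alpha=-a\sin\alpha\cos\beta+b\cos\alpha\sin\beta.\tag{15}$$

For $\xi\in[0,1]$, let the path $\beta_\xi$ have four stages, with durations independent of $\xi$. It rises from $0$ to $\pi/2$, rises further to $\pi/2+\xi\pi/4$, rests there, and returns to $\pi/2$. We examine (15) for the two extreme paths.

*For $\xi=0$*, we have $\dot\alpha\ge0$ at $\alpha=0$, and $\dot\alpha\le b\cos\alpha$ on $[0,\pi/2]$. So $\alpha$ ends strictly below $\pi/2$.

*For $\xi=1$*, $\alpha$ stays in $[0,\pi)$. During the rest, $\dot\alpha=\|\Sigma'v_1\|\sin(\alpha_*-\alpha)$, where $\alpha_*\in(\pi/2,\pi)$ is the angle of $\Sigma'v_1$. Fix the rest to be long enough that $\alpha$ passes $\pi/2$. During the return, $\dot\alpha\ge b\cos\alpha$ on $[\pi/2,\pi]$. So $\alpha$ ends strictly above $\pi/2$.

The duration is now fixed. Choose $q_0$ so small that, for every initial $q\le q_0$, we have $q<1/2$ throughout and both strict inequalities persist. By the intermediate value theorem, some $\xi$ ends with $\alpha=\beta=\pi/2$. The two modes have then exchanged coordinates exactly. The bounds on $S$ and $s_i'$ follow from the bounds on the logarithmic derivatives. ∎

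### Proof of Theorem 3(b)

All our noise will be block diagonal, and diagonal on the last $D-k$ coordinates. From aligned weights, the leading block then follows (4), and the remaining diagonal entries evolve independently.

Without noise, a diagonal mode in coordinate $j$ solves $\dot s=2\lambda_js(1-s)$. For $0<s(0)\le1$, this gives

$$\tfrac12\min\big(1,s(0)e^{2\lambda_jt}\big)\le s(t)\le1.\tag{16}$$

Label the modes by their initial coordinates, and run without noise for time $\ell/\lambda_1$. Mode 1 then has amplitude at least $1/2$. Mode $i$ has amplitude at least $\tfrac12e^{-2d_i\ell}$, where $d_i=1-\lambda_i/\lambda_1$.

Put $h=\tau_k-1/\lambda_1$. By (7), the sum of the $m$ largest entries of $(d_2,\dots,d_k)$ is at most $h\Lambda_m$, for every $m<k$. In other words, this vector is weakly submajorised by $h(\lambda_1,\dots,\lambda_{k-1})$.

A vector weakly submajorised by $z$ is dominated entrywise by a convex combination of permutations of $z$ (Marshall et al., 2011, Chapters 2 and 5). Hence there are weights $a_\pi\ge0$ summing to one, indexed by bijections $\pi:\{2,\dots,k\}\to\{1,\dots,k-1\}$, such that

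$$d_i\le h\sum_\pi a_\pi\lambda_{\pi(i)}\qquad(2\le i\le k).\tag{17}$$

For each $\pi$ in turn, place mode 1 in coordinate $k$ and mode $i$ in coordinate $\pi(i)$. Then run without noise for time $a_\pi h\ell$.

Each rearrangement is a product of at most $3k$ exchanges involving mode 1. Perform each exchange by Lemma 6, with noise supported on the two coordinates concerned. The other modes stay diagonal and do not decrease meanwhile.

The total number of exchanges is independent of $\sigma$. By induction, mode 1 stays above a positive constant. Each exchange therefore has bounded duration and variance, and costs each amplitude at most a constant factor.

By (16) and (17), at time $\tau_k\ell+O(1)$ all $k$ amplitudes lie in $[c,1]$, for some $c>0$ independent of $\sigma$. A final burst $C=\varepsilon I$ of bounded duration brings the entry in each coordinate $j\le k$ within $\theta$ of $w_j$. The other entries are $O(\sigma^2e^{2\lambda_k\tau_k\ell})$, which tends to zero by (8). ∎

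## G. Thresholds for weight decay

**Proof of Theorem 4(a).** Since $S\succeq\Sigma$, completing the square gives

$$\operatorname{tr}(W\Sigma)-\operatorname{tr}(WSW^T)\le\tfrac14\operatorname{tr}\Sigma.$$

So $m=\|A\|_F^2+\|B\|_F^2$ satisfies $\dot m\le\operatorname{tr}\Sigma-2\gamma m$, and the weights are bounded. By (A3), the rows of $B$ with $\lambda_j\le\lambda_k$ tend to zero. Hence so do all but at most $k-1$ rows of $W$. ∎

**Proof of Theorem 4(b).** If $\gamma<\hat\lambda$, apply Lemma 3 with $\gamma_0=\gamma$. Then use (A1) with a constant $c$ so small that $(S^\circ\oplus I)/c^2\succeq\Sigma$. The limit $c^2Z^\circ\oplus0$ has rank $k$.

Conversely, under constant noise every trajectory converges to a critical point, by Łojasiewicz's theorem. Suppose that the limit $W=U\operatorname{diag}(s)V^T$ has rank $r\ge k$. It is balanced, so the argument leading to (12) gives

$$U^T\Sigma V=\gamma I_r+\operatorname{diag}(s)\,V^TSV.$$

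The last term is a product of two positive definite matrices, so its eigenvalues are positive. Therefore

$$\gamma^r<\det(U^T\Sigma V)\le\lambda_1\cdots\lambda_r\le\hat\lambda^r,$$

and $\gamma<\hat\lambda$. ∎

**Proof of Theorem 4(c).** If $\gamma<\bar\lambda$, take the reference run with $\rho=\gamma$, started at the given weights divided by $c_0$. Choose $t_0$ so that the conclusion of Lemma 4 holds with probability at least $1-\nu$. Multiply the run by

$$c(t)=c_0e^{-(\gamma-\gamma_0)\min(t,t_0)}\le c_0.$$

By (A1), the result has constant weight decay $\gamma$. Its noise is positive semidefinite, bounded, and periodic after $t_0$. For $t\ge t_0$,

$$s_k(W)\ge s_k(Z)\ge\tfrac\delta2\,c(t_0)^2\min_tn_k(t)>0.$$

If $\gamma>\bar\lambda$, then $(e^{\gamma t}A,e^{\gamma t}B)$ solves (1) with no weight decay and with $e^{-2\gamma t}S\succeq0$ in place of $S$. Lemma 1 gives $s_k(W(t))=O(e^{2(\bar\lambda-\gamma)t})\to0$. ∎
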